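# Existence and Computation of Polylogarithmic Kronecker-Rank Approximants to the Inverses of Non-Separable Elliptic Finite Element Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kronecker sums, which come from separable problems on a box, have approximate inverses of polylogarithmic Kronecker rank. We remove the separability assumption in every fixed dimension $d$. Consider a second order elliptic system whose coefficients are analytic on each patch of a fixed conforming mesh of curved cubes. Assume that its discretisation by multilinear elements, with $n$ cells per patch and direction, is uniformly stable. We prove that the inverse stiffness matrix has an approximant of relative energy error $\varepsilon$ whose patch blocks are sums of $\mathcal O(\log(n/\varepsilon)^{14(d-1)})$ Kronecker products, each composed with a permutation of the directions. No permutations occur on unions of boxes. Every polyhedral domain carries an admissible mesh, and for diffusion problems the bound is independent of the jumps of the coefficient between patches. The whole approximant can be computed in a number of exact arithmetic operations that is polylogarithmic in $n/\varepsilon$. An example shows that for even $d$ the exponent in the rank bound cannot be smaller than $d/2$.

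**Key words:** Kronecker product, approximate inverse, variable coefficients, multiterm Sylvester equation, substructuring, Newton iteration

## 1 INTRODUCTION

A linear system $Ax=b$ with $N\approx n^d$ unknowns can be solved in fewer than $N$ operations only if the data and the solution are compressed. Grasedyck [8] showed that this is possible for Kronecker sums

$$A=\sum_{i=1}^d I\otimes\cdots\otimes A_i\otimes\cdots\otimes I \tag{1}$$

and for their finite element variant with mass matrices. Under suitable spectral assumptions, $A^{-1}$ is close to a sum of polylogarithmically many Kronecker products. The proof rests on the commutativity of the summands. A mixed derivative, a non-separable coefficient or a re-entrant corner destroys the structure (1). We show that the polylogarithmic rank survives all three.

**Mesh.** Let $d\ge2$. The domain (or manifold) is a finite union of patches $B$, each parametrised by a homeomorphism $\chi_B:[0,1]^d\to B$. The images of the closed faces of the cube, of codimension $0,\dots,d$, are the *faces* of the mesh. Faces of codimension one are *facets*. Two patches are either disjoint or meet in a common face, on which their parametrisations differ by a symmetry of the cube. The Dirichlet boundary is any union of faces of positive codimension. We speak of a *tensor mesh* if the patches are axis-parallel boxes with their natural parametrisations.

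Each cube carries the uniform grid of width $h=1/n$, $n\ge3$, with nodes indexed by $\{0,\dots,n\}^d$. The space $V$ consists of the continuous functions $v$ that vanish on the Dirichlet boundary and for which every $v_B:=v\circ\chi_B$ is multilinear on each cell.

**Equation.** Choose arbitrary weights $\rho_B>0$ and $0\le\mu_B\le\rho_B$ such that

$$\|v\|_E^2:=\sum_B\Big(\rho_B\|\nabla v_B\|_{L^2}^2+\mu_B\|v_B\|_{L^2}^2\Big)$$

defines a norm on $V$. We apply it componentwise on $V^\nu$, where $\nu\ge1$ is the number of equations. Its Gram matrix in the nodal basis is $E$, and $\|\cdot\|_E$ also denotes the induced matrix norm. Put $\partial_0:=\mathrm{id}$, $\kappa_{B,0}:=\mu_B$ and $\kappa_{B,i}:=\rho_B$ for $i\ge1$. Then $A\in\mathbb R^{N\times N}$ is the stiffness matrix on $V^\nu$ of

$$a(u,v)=\sum_B\sum_{i,j=0}^d\sqrt{\kappa_{B,i}\kappa_{B,j}}\int_{[0,1]^d}(\partial_iv_B)^T\,a^B_{ij}\,\partial_ju_B\,\mathrm d\xi . \tag{2}$$

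We make two assumptions.

- **(A) Analyticity.** There are $C_a>0$ and $0<\gamma<1$ such that each entry of each $a^B_{ij}$ is bounded by $C_a$ and, for every $p$, is uniformly within $C_a\gamma^p$ of a polynomial of degree at most $p$ in each variable. Functions analytic on the closed cube have this property.
- **(S) Stability.** The singular values of $E^{-1/2}AE^{-1/2}$ are at least $\alpha>0$. This is the discrete inf-sup condition. It requires neither symmetry nor definiteness.

Constants $C,c>0$, and those hidden in $\mathcal O(\cdot)$, depend only on $d$, the mesh of patches, $\nu$, $C_a$, $\gamma$ and $\alpha$. They do not depend on $n$, on the accuracy or on the weights.

**Format.** Let $Q$ be the matrix that copies a global coefficient vector to the patches, with zeros at Dirichlet nodes. For $X\in\mathbb R^{N\times N}$, the matrix $\widehat X:=QXQ^T$ contains all entries of $X$. It has one block of order $(n+1)^d$ for each pair of patches and each pair of components. We say that $X$ has *Kronecker rank* at most $r$ if every block has the form

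$$\sum_{j=1}^r\big(W_{j,1}\otimes\cdots\otimes W_{j,d}\big)\Pi_j , \tag{3}$$

where each $\Pi_j$ permutes the $d$ directions. On tensor meshes we require $\Pi_j=I$, which is the usual notion. In either case each term maps tensor vectors $b_1\otimes\cdots\otimes b_d$ to tensor vectors.

Let $0<\varepsilon<1$ and $\Lambda:=\log(n/\varepsilon)$. Under (A) and (S) we construct a matrix $X$ with

$$\|I-XA\|_E\le\varepsilon,\qquad r=\mathcal O\big(\Lambda^{14(d-1)}\big).$$

Given the polynomials from (A), it can be computed in $\mathcal O(\Lambda^{c_0d})$ exact arithmetic operations, where $c_0$ is an absolute constant.

Section 2 reviews the literature. Section 3 introduces a class of one-dimensional matrices whose products span only slowly growing spaces, and Section 4 builds a preconditioner from them. The approximation theorem follows in Section 5 and the algorithm in Section 6. Section 7 treats structured right-hand sides. Section 8 gives examples and shows that the exponent has to grow linearly with $d$.

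## 2 PREVIOUS WORKS

For Kronecker sums, the estimates of [8] have been sharpened by best exponential sums [4] and by Zolotarev numbers [16]. They have also been transferred to the continuous problem [5] and to the quantised tensor train format [11]. Beyond Kronecker sums we know of four kinds of results.

1. **Counting ranks along an iteration.** Each step multiplies the rank by a factor. Kressner and Uschmajew [14] obtain algebraic decay of singular values in this way, and they ask for assumptions weaker than commutativity that give exponential decay. A Neumann series is used similarly in [10], where low rank commutators are exploited in a Krylov method. The sharper counts for nearest neighbour systems in [7] deteriorate with the mode size and the condition number.
2. **Regularity theory.** For analytic data, individual solutions have polylogarithmic quantised ranks on polygons [12], and in three dimensions in the presence of point singularities [15]. These results concern neither the inverse nor rough right-hand sides.
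3. **Preconditioners and truncated iterations.** Preconditioners of low rank are available for variable coefficients [1, 13]. The analysis of the truncated Newton iteration in [9] takes the approximability of the inverse as a hypothesis.
4. **Hierarchical matrices.** These approximate the inverse even for bounded measurable coefficients [2], but their storage is at least proportional to $N$.

To our knowledge, a polylogarithmic Kronecker rank bound for the inverse under assumptions such as (A) and (S) is new even on the unit square.

Several of our ingredients are borrowed. The local solvers are the sums of [8], with resolvents in place of exponentials. The space decomposition and the cutoff functions follow classical substructuring theory [6, 17]. Lemma 2 is a quantitative relative of the fact that Toeplitz matrices with corrections at the corner form an algebra (see [3]). The new point is that a general stiffness matrix and a preconditioner for it lie in a common filtered algebra of polynomial growth. A polynomial of degree $m$ in these matrices then has a rank that is polynomial in $m$, whereas the count in item 1 is exponential.

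## 3 AN ALGEBRA OF ONE-DIMENSIONAL MATRICES

In this section indices $x,y$ run over $\{0,\dots,n\}$. We write $e_x$ for the unit vectors and $[\,\cdot\,]$ for the indicator of a condition. The flip $J$ is defined by $Je_x=e_{n-x}$.

**Definition 1** *Let $Z\subset(0,1]$ be a finite set containing $1$, and let $\sigma\ge1$ be an integer. The space $\mathcal E_\sigma$ is spanned by the vectors with entries*

$$x^a\zeta^x\quad\text{or}\quad x^a\zeta^{n-x}\qquad(0\le a\le\sigma,\ \zeta\in Z)$$

*and by the $e_x$ with $\min(x,n-x)\le\sigma$. A lower kernel of level $\sigma$ is a matrix with entries*

$$x^ay^b\,\zeta^{x-y}\,[x\ge y+s]\qquad(a,b\in\mathbb N_0,\ s\in\mathbb Z,\ a+b\le\sigma,\ |s|\le\sigma,\ \zeta\in Z). \tag{4}$$

*Its transpose is an upper kernel. The space $\mathcal W_\sigma$ is spanned by these kernels and by the matrices $vw^T$ with $v,w\in\mathcal E_\sigma$.*

**Lemma 2** *The space $\mathcal E_\sigma$ is invariant under $J$, and $\mathcal W_\sigma$ is invariant under transposition and under $W\mapsto JWJ$. Moreover,*

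$$\dim\mathcal E_\sigma\le C\sigma|Z|,\qquad\dim\mathcal W_\sigma\le C\sigma^2|Z|^2, \tag{5}$$

$$\mathcal W_\sigma\,\mathcal E_\tau\subset\mathcal E_{\sigma+\tau+1},\qquad\mathcal W_\sigma\mathcal W_\tau\subset\mathcal W_{\sigma+\tau+1}. \tag{6}$$

**Proof:** Invariance under transposition is clear. The other invariances follow by expanding powers of $n-x$ and $n-y$. Note that conjugation by $J$ exchanges the spans of the lower and of the upper kernels.

There are $\mathcal O(\sigma|Z|)$ spanning vectors and $\mathcal O(\sigma^2|Z|)$ kernels with $s=0$. Any other kernel differs from one of these by a matrix of bandwidth at most $\sigma$ whose diagonals are polynomials of degree at most $\sigma$. Such matrices form a space of dimension $\mathcal O(\sigma^2)$. This proves (5).

For a polynomial $g$ and $\lambda>0$ there is a polynomial $G$ of degree at most $\deg g+1$ with $\lambda G(u+1)-G(u)=g(u)$. Its coefficients solve a triangular system. Hence

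$$\sum_{u=u_0}^{u_1}g(u)\lambda^u=G(u_1+1)\lambda^{u_1+1}-G(u_0)\lambda^{u_0}\qquad(u_0\le u_1). \tag{7}$$

Below, $q_1,q_2,q_3$ denote polynomials of total degree at most $\sigma+\tau+1$.

*Action on vectors.* A matrix $vw^T$ maps into $\mathcal E_\sigma$. By the symmetry $J$, it remains to consider a lower kernel (4). Apply it to a vector with entries $u^k\lambda^u$, where $k\le\tau$ and $\lambda$ or $\lambda^{-1}$ lies in $Z$. For $0\le x-s\le n$, formula (7) gives the entry $q_1(x)\lambda^x+q_2(x)\zeta^x$. The remaining indices $x$ are within distance $\sigma$ of an endpoint, and unit vectors correct those entries.

Now apply the kernel to $e_y$. If $y\le\tau$, the result agrees with a multiple of $x^a\zeta^x$ for $x\ge\sigma+\tau$. If $y\ge n-\tau$, it vanishes for $x<n-\sigma-\tau$. This proves the first inclusion in (6). Together with transposition, it also settles every matrix product with a factor $vw^T$.

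*Products of two kernels.* After conjugation by $J$, the first factor may be taken to be (4). Let the second have level $\tau$ and parameters $\zeta',s'$. Using the same formulas for the entries, extend the summation index $u$ of the matrix product to $-m\le u\le n+m$, where $m=\sigma+\tau$.

Consider a row or column of a level $\sigma$ kernel whose index lies outside $\{0,\dots,n\}$. At distance more than $\sigma$ from the endpoints it is a multiple, possibly zero, of $x^k\zeta^x$ or of $x^k\zeta^{n-x}$ with $k\le\sigma$. It therefore lies in $\mathcal E_\sigma$. So each added term has the form $vw^T$ with $v\in\mathcal E_\sigma$ and $w\in\mathcal E_\tau$, and it suffices to treat the extended sum.

If the second kernel is lower, the sum runs over $y+s'\le u\le x-s$. By (7) it equals

$$\big(q_1(x,y)\,\zeta^{x-y}+q_2(x,y)\,\zeta'^{\,x-y}\big)\,[x\ge y+s+s'].$$

If the second kernel is upper, the sum runs over the nonempty range $-m\le u\le\min(x-s,y-s')$. It equals

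$$q_1(x,y)\,\zeta^{x-y}[x-s\ge y-s']+q_2(x,y)\,\zeta'^{\,y-x}[x-s<y-s']+q_3(x,y)\,\zeta^x\zeta'^{\,y}.$$

Both expressions belong to $\mathcal W_{\sigma+\tau+1}$. ■

From now on we fix

$$t_j:=2^j\quad(0\le j\le\lceil2\log_2n\rceil),\qquad \zeta_j+\zeta_j^{-1}=2+t_j^{-1},\quad 0<\zeta_j<1,$$

and let $Z$ consist of $1$ and the $\zeta_j$. Thus $|Z|\le C\log n$.

Let $K$ be the tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(1,2,\dots,2,1)$. An *admissible interval* is one of $\{1,\dots,n-1\}$, $\{0,\dots,n-1\}$, $\{0\}$, or a mirror image of one of these. For such an interval $D$, let $K_D$ be the corresponding principal submatrix of $K$. Its spectrum lies in $[n^{-2},4]$. The lower bound holds because a vector $w$ that vanishes at an endpoint satisfies $\sum_xw_x^2\le n^2\sum_x(w_{x+1}-w_x)^2$.

**Lemma 3** *(a) Let $\varphi_x$ be the hat functions on $[0,1]$. For $0\le k\le p$ and $i,j\in\{0,1\}$, the matrix with entries $\int_0^1\xi^k\varphi_x^{(i)}\varphi_y^{(j)}\,\mathrm d\xi$ lies in $\mathcal W_{p+2}$. Also $I\in\mathcal W_1$ and $K\in\mathcal W_2$.*

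*(b) For every admissible $D$, the matrix $(I+t_jK_D)^{-1}$, extended by zero, lies in $\mathcal W_5$.*

**Proof:** (a) These matrices are tridiagonal. Apart from the entries $(0,0)$ and $(n,n)$, their diagonals are polynomials in $x$ of degree at most $p$. Now use $[x=y+s]=[x\ge y+s]-[x\ge y+s+1]$.

(b) The case $D=\{0\}$ is trivial, so by symmetry we may assume that $D$ ends at $n-1$. Write $t=t_j$ and $\zeta=\zeta_j$. The function $\zeta^{|x-y|}/(t(\zeta^{-1}-\zeta))$ is a fundamental solution on $\mathbb Z$ for the stencil $(-t,1+2t,-t)$.

We obtain column $y$ of the inverse by adding $\beta_1(y)\zeta^x+\beta_2(y)\zeta^{n-x}$ and imposing two boundary conditions. The value at $n$ must vanish. The value at $0$ must vanish if $0\notin D$, and must equal the value at $-1$ otherwise. This $2\times2$ system is regular because $I+tK_D$ is. Its right-hand sides are multiples of $\zeta^y$ and $\zeta^{n-y}$.

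So on $D\times D$ the inverse agrees with an element of $\mathcal W_1$. Multiply that element on both sides by the coordinate projection onto $D$, which lies in $\mathcal W_1$, and use (6). ■

**Definition 4** *Let $\mathcal U_\sigma:=\mathcal W_\sigma+\mathcal W_\sigma J$. The space $\mathcal A_\sigma$ consists of the block matrices, indexed by patches and components, whose blocks are $\sum_\Pi T_\Pi\Pi$ with $T_\Pi\in\mathcal U_\sigma^{\otimes d}$. The sum runs over the permutations of the directions. On tensor meshes only $\Pi=I$ is allowed.*

Conjugation by $\Pi$ preserves $\mathcal U_\sigma^{\otimes d}$. By Lemma 2, $\mathcal A_\sigma$ is therefore invariant under transposition, and

$$\mathcal A_\sigma\mathcal A_\tau\subset\mathcal A_{\sigma+\tau+1}. \tag{8}$$

Expanding in a basis of $\mathcal U_\sigma$ in $d-1$ of the directions gives

$$\widehat X\in\mathcal A_\sigma\quad\Longrightarrow\quad X\text{ has Kronecker rank at most }C(\sigma\log n)^{2(d-1)}. \tag{9}$$

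## 4 A PRECONDITIONER IN THE ALGEBRA

We construct a preconditioner for $E$. Since $E$ acts componentwise, we take $\nu=1$ in this section. Let $L$ be the Kronecker sum (1) with $A_i=K$. For a grid function $w$ on $\{0,\dots,n\}^d$ put

$$|w|_1^2:=h^{d-2}w^TLw=h^{d-2}\sum_{x\sim x'}\big(w(x)-w(x')\big)^2,\qquad|w|_0^2:=h^d\sum_xw(x)^2,$$

where $x\sim x'$ runs over the grid edges. Uniformly in $n$, the quantities $|w|_1$ and $|w|_0$ are equivalent to the $H^1$ seminorm and the $L^2$ norm of the multilinear interpolant. We write $F^\circ$ for the set of nodes in the relative interior of a face $F$. A vertex is its own relative interior.

### 4.1 Local Problems

For every face $F$ that is not contained in the Dirichlet boundary, choose a patch $B(F)\supset F$ of largest weight, and put $\rho_F:=\rho_{B(F)}$. Define a set $D_F$ of nodes of $B(F)$ as follows.

- If $F$ is a facet, $D_F$ consists of $F^\circ$ and the interior nodes of $B(F)$.
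- If $F$ is a patch or has codimension at least two, $D_F=F^\circ$.

In all cases $D_F=D_1\times\dots\times D_d$ with admissible intervals $D_i$. The principal submatrix $L_F$ of $L$ on $D_F$ is the Kronecker sum of the $K_{D_i}$, so its spectrum lies in $[n^{-2},4d]$.

Let $w$ be supported in $D_F$. Define $R_Fw$ to be $w$ on $B(F)$. On each other patch containing $F$, let it be the copy of $w$ under a symmetry of the cube that matches the two parametrisations on $F$. On the remaining patches let it be zero. On tensor meshes we choose these symmetries to be products of reflections.

If $F$ has positive codimension, the only nonzero values of $R_Fw$ on patch boundaries lie in $F^\circ$, where the copies agree. If $F$ is a patch, there are none. Hence $R_Fw\in V$. Since $|w|_0\le|w|_1$ and $\mu_B\le\rho_B$,

$$c\,\rho_F|w|_1^2\le\|R_Fw\|_E^2\le C\rho_F|w|_1^2. \tag{10}$$

**Lemma 5** *The matrix*

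$$S_F:=\sum_jt_j\bigotimes_{i=1}^d(I+t_jK_{D_i})^{-2}$$

*satisfies $cL_F^{-1}\le S_F\le4L_F^{-1}$. Extended by zero, it lies in $\mathcal W_{11}^{\otimes d}$.*

**Proof:** The second statement follows from Lemma 3 and (6). For the first, let $\lambda=\sum_i\lambda_i$ be an eigenvalue of $L_F$, with $\lambda_i$ an eigenvalue of $K_{D_i}$. The corresponding eigenvalue of $S_F$ is

$$\sum_jt_j\prod_i(1+t_j\lambda_i)^{-2}\le\sum_j\frac{t_j}{(1+t_j\lambda)^2}\le\sum_{t_j\lambda\le1}t_j+\sum_{t_j\lambda>1}\frac1{t_j\lambda^2}\le\frac4\lambda .$$

Some $j$ satisfies $1\le t_j\lambda\le4d$. Its term alone is at least $(1+4d)^{-2d}/\lambda$. ■

### 4.2 Cutoff Functions

**Lemma 6** *For each face $F$ of the cube of positive codimension there is a grid function $\theta_F$ that equals $1$ on $F^\circ$, vanishes at all other boundary nodes, and satisfies*

$$|\theta_Fw|_1^2\le C\log^2n\,\big(|w|_1^2+|w|_0^2\big)\qquad\text{for all }w. \tag{11}$$

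*The product is taken nodewise. For codimension at least two, $\theta_F$ is the indicator $1_{F^\circ}$.*

**Proof:** Put $\bar x_i:=\min(x_i,n-x_i)$ and $\delta(x):=1+\min_{i\ne j}(\bar x_i+\bar x_j)$. For the facet $x_1=0$, define

$$\theta_F(x):=\frac{r(x)}{r(x)+x_1},\qquad r(x):=\min(n-x_1,\bar x_2,\dots,\bar x_d),$$

with $\theta_F=0$ where $r=0$. The other facets are treated by symmetry. We claim that

$$|\theta_F(x)-\theta_F(x')|\le4/\delta(x)\qquad(x\sim x').$$

This is clear for $\delta(x)\le3$, because $0\le\theta_F\le1$. Let $\delta(x)\ge4$. In the facet case, the numerator changes by at most $1$ along an edge. The denominator changes by at most $2$ and is at least $\delta(x)-1$ at $x$. The difference is therefore at most $3/(\delta(x)-1)\le4/\delta(x)$. For higher codimension both values are zero.

The claim gives

$$|\theta_Fw|_1^2\le2|w|_1^2+Ch^{d-2}\sum_{i<j}\sum_x\frac{w(x)^2}{(1+\bar x_i+\bar x_j)^2}.$$

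Fix $i<j$ and all coordinates other than $x_i,x_j$. On this two-dimensional slice we have $\sum(1+\bar x_i+\bar x_j)^{-2}\le C\log n$. We also have the two-dimensional discrete Sobolev inequality [17, Chapter 4],

$$\max_xw(x)^2\le C\log n\,\Big(\sum_{x\sim x'}\big(w(x)-w(x')\big)^2+h^2\sum_xw(x)^2\Big).$$

Multiplying these two bounds and summing over the slices proves (11). ■

For facets, $\theta_F$ need not lie in a small space $\mathcal E_\sigma^{\otimes d}$. We use it only in estimates, and build the preconditioner from the following substitute.

**Lemma 7** *For each $F$ as in Lemma 6 there is $\eta_F\in\mathcal E_\sigma^{\otimes d}$, $\sigma\le C\log n$, with the boundary values of $\theta_F$ and with $|\eta_F|_1^2\le C\log^2n$. For codimension at least two, $\eta_F=\theta_F$.*

**Proof:** We have $1_{F^\circ}\in\mathcal E_1^{\otimes d}$, and (11) with $w=1$ gives $|\theta_F|_1^2\le C\log^2n$. This settles codimension at least two. For a facet, let $S$ be the matrix of Lemma 5 for the interior nodes of the cube, extended by zero, and put

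$$\eta_F:=\big(I-\tfrac14SL\big)^k\,1_{F^\circ}. \tag{12}$$

The iteration preserves boundary values. Its fixed point is the grid function of least seminorm $|\cdot|_1$ with these boundary values, and that seminorm is at most $|\theta_F|_1$. The initial squared error is at most $|1_{F^\circ}|_1^2\le Cn$. By Lemma 5, each step reduces the error by a factor $1-c$. So some $k\le C\log n$ makes the error at most $1$. The bound on $\sigma$ follows from (6). ■

### 4.3 The Global Preconditioner

Assign a number $m_B$ to each patch and a number $m_F$ to each face of positive codimension, with $m_F=0$ on the Dirichlet boundary. Define $v^0$ on each patch $B$ by

$$v^0_B:=m_B+\sum_{F\subset\partial B}(m_F-m_B)\,\eta_F. \tag{13}$$

It takes the value $m_F$ on $F^\circ$, so $v^0\in V$. These functions form a space of bounded dimension. Let the columns of $\Phi$ be a basis of this space, and put

$$P:=\Phi(\Phi^TE\Phi)^{-1}\Phi^T+\sum_F\frac1{\rho_Fh^{d-2}}R_FS_FR_F^T . \tag{14}$$

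The sum runs over all faces not contained in the Dirichlet boundary, including the patches.

**Lemma 8** *We have $\widehat P\in\mathcal A_\sigma$ with $\sigma\le C\log n$, and*

$$\frac c{\log^2n}\,E^{-1}\le P\le CE^{-1}. \tag{15}$$

**Proof:** The patch blocks of the columns of $Q\Phi$ lie in $\mathcal E_\sigma^{\otimes d}$ by Lemma 7. Their outer products thus lie in $\mathcal W_\sigma^{\otimes d}$. A symmetry of the cube acts as a Kronecker product of factors $I$ and $J$, composed with a permutation of the directions. With Lemma 5 this proves the first statement.

The first term of (14) is at most $E^{-1}$. Each of the other, boundedly many, terms is at most $CE^{-1}$ by (10) and Lemma 5. This is the upper bound in (15).

For the lower bound we split any $v\in V$ as $v=v^0+\sum_FR_Fw_F$, with $v^0$ of the form (13), such that

$$\|v^0\|_E^2+\sum_F\rho_F|w_F|_1^2\le C\log^2n\,\|v\|_E^2. \tag{16}$$

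Let $m_B$ be the mean of the nodal values of $v_B$. For a non-Dirichlet face $F$ of positive codimension, put

$$m_F:=m_{B(F)},\qquad w_F:=\theta_F\,(v_{B(F)}-m_F).$$

Then $w_F$ is supported in $D_F$. By (11) and the Poincaré inequality,

$$|w_F|_1^2\le C\log^2n\,|v_{B(F)}|_1^2. \tag{17}$$

We claim that for every face $F\subset\partial B$

$$(m_F-m_B)^2|\eta_F|_1^2\le C\log^2n\,\big(|v_B|_1^2+|v_{B(F)}|_1^2\big), \tag{18}$$

where the last term is omitted for Dirichlet faces.

First let $F$ be a facet. The Cauchy–Schwarz inequality along the grid lines normal to $F$ shows that $m_B$ differs from the nodal mean of $v$ over $F$ by at most $|v_B|_1$. The same holds for $B(F)$, and on a Dirichlet facet that mean is zero. Lemma 7 now gives (18).

For higher codimension write

$$(m_F-m_B)\eta_F=\theta_F(v_B-m_B)-\theta_F(v_B-m_F).$$

The first term is bounded by (11) and the Poincaré inequality. The second involves only values on $F^\circ$. It is a copy of $w_F$, or zero for a Dirichlet face, so (17) applies. This proves (18).

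Since $\rho_B\le\rho_{B(F)}$, estimate (18) yields $\sum_B\rho_B|v_B^0|_1^2\le C\log^2n\,\|v\|_E^2$. Subtract from $v$ the function $v^0$ and all $R_Fw_F$ defined so far. The remainder vanishes on all patch boundaries, so it equals $\sum_BR_Bw_B$. By (17) and the triangle inequality, $\sum_B\rho_B|w_B|_1^2\le C\log^2n\,\|v\|_E^2$. Finally, $v^0=v-\sum_FR_Fw_F$ and (10) bound $\|v^0\|_E$. This proves (16).

Now take $g\in\mathbb R^N$ and $v=E^{-1}g$. The Cauchy–Schwarz inequality, Lemma 5 and (16) give

$$\|v\|_E^2=g^Tv\le(g^TPg)^{1/2}\Big(\|v^0\|_E^2+\sum_F\rho_Fh^{d-2}w_F^TS_F^{-1}w_F\Big)^{1/2}\le C\log n\,(g^TPg)^{1/2}\|v\|_E .$$

Since $\|v\|_E^2=g^TE^{-1}g$, the lower bound follows. ■

## 5 LOW RANK APPROXIMATION OF THE INVERSE

Starting from $P$, Newton's iteration for the inverse needs only $\mathcal O(1+\log\Lambda)$ steps. By (8), each step roughly doubles the level $\sigma$. The rank therefore stays polylogarithmic without any truncation.

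**Theorem 9 (Approximate Inverse)** *Let $A$ be the stiffness matrix of (2), and assume (A) and (S). For every $0<\varepsilon<1$ there is a matrix $X$ of Kronecker rank at most $C\log(n/\varepsilon)^{14(d-1)}$, in the sense of (3), such that*

$$\|A^{-1}b-Xb\|_E\le\varepsilon\,\|A^{-1}b\|_E\qquad\text{for all }b\in\mathbb R^N .$$

*Moreover, $\widehat X\in\mathcal A_\sigma$ with $\sigma\le C\Lambda^6$.*

**Proof:** Replace the coefficients by their polynomial approximants of degree $p$, and call the resulting stiffness matrix $A_p$. By (A) and the Cauchy–Schwarz inequality,

$$\|E^{-1/2}(A-A_p)E^{-1/2}\|_2\le C\gamma^p\le\alpha\varepsilon/4$$

for some $p\le C\Lambda$. Hence the singular values of $E^{-1/2}A_pE^{-1/2}$ lie in $[\alpha/2,C]$, and

$$\|I-A_p^{-1}A\|_E\le\varepsilon/2. \tag{19}$$

We have $A_p=Q^TA^\circ Q$, where $A^\circ$ consists of the unassembled patch matrices. Each monomial of each coefficient contributes a Kronecker product of matrices from Lemma 3(a). Thus $A^\circ\in\mathcal A_{p+2}$.

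By (15), the singular values of $M:=P^{1/2}A_pP^{1/2}$ lie in an interval $[c\log^{-2}n,\,C_1]$, where $C_1$ is a constant. Put $\omega:=C_1^{-2}$ and

$$X_0:=\omega PA_p^TP,\qquad X_{k+1}:=2X_k-X_kA_pX_k .$$

Then

$$I-X_kA_p=(I-X_0A_p)^{2^k}=P^{1/2}\big(I-\omega M^TM\big)^{2^k}P^{-1/2}.$$

Using (15) once more, we obtain

$$\|I-X_kA_p\|_E\le C\log n\,\big(1-c\log^{-4}n\big)^{2^k}\le\varepsilon/4$$

for some $k$ with $2^k\le C\Lambda^5$. Set $X:=X_k$. The identity

$$I-XA=(I-A_p^{-1}A)+(I-XA_p)A_p^{-1}A$$

and (19) give $\|I-XA\|_E\le\varepsilon/2+3\varepsilon/8\le\varepsilon$.

In patchwise form the iteration reads

$$\widehat X_0=\omega\widehat P(A^\circ)^T\widehat P,\qquad\widehat X_{k+1}=2\widehat X_k-\widehat X_kA^\circ\widehat X_k . \tag{20}$$

By Lemma 8 and (8), $\widehat X_k\in\mathcal A_{\sigma_k}$ with $\sigma_0\le C\Lambda$ and $\sigma_{k+1}=2\sigma_k+p+4$. Therefore $\sigma_k\le2^k(\sigma_0+p+4)\le C\Lambda^6$. The rank bound follows from (9). ■

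**Remark 10** *On the unit square, with $\nu=1$ and polynomial coefficients, $Ax=b$ is a multiterm Sylvester equation whose terms need not commute. For a right-hand side of rank one, Theorem 9 gives approximants of rank $r\ge1$ with relative energy error at most $n\exp(-cr^{1/14})$. For this class, root-exponential decay thus replaces the algebraic decay of [14].*

The factors in (3) can be compressed further.

**Corollary 11 (Quantised Ranks)** *In Theorem 9, let $n+1$ be a power of two. Write the $2d$ indices of a block of $\widehat X$ in binary, and collect the digits of equal significance in one mode. The resulting tensor has tensor train ranks at most $C\Lambda^{26d}$.*

**Proof:** The ranks in question are the separation ranks between the leading and the trailing digits. In one direction, write $x=2^jx'+x''$ and $y=2^jy'+y''$ with $0\le x'',y''<2^j$. Exponentials and unit vectors have separation rank one, and $x^ay^b$ has separation rank at most $(\sigma+1)^2$. The indicator $[x\ge y+s]$ is constant in $(x'',y'')$ for all but two values of $x'-y'$, so its separation rank is at most three.

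The flip and the permutations act within each mode. A block is a combination of at most $C\Lambda^{14d}$ terms (3) whose factors are spanning matrices of $\mathcal U_\sigma$. Each term has separation rank at most $(3(\sigma+1)^2)^d\le C\Lambda^{12d}$. ■

## 6 COMPUTATION

We count exact operations on real numbers, including comparisons and square roots, at unit cost. Definitions 1 and 4 provide $\mathcal O(\sigma^3|Z|^2)$ explicit matrices that span $\mathcal U_\sigma$. We store an element of $\mathcal A_\sigma$ by its coefficients with respect to the Kronecker products of these matrices. No array of length $n$ has to be formed.

**Algorithm 12 (Approximate Inverse)**
*Input: the mesh, the weights, $n$, $\varepsilon$, the constants in (A) and (S), and the polynomial approximants of degree $p$ to the coefficients.*
*Output: the coefficients of the matrix $\widehat X$ from Theorem 9.*

1. *Compute $Z$, and set up $A^\circ$ and the resolvents as in Lemma 3.*
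2. *Form the matrices $S_F$ of Lemma 5 and the vectors $\eta_F$ of Lemma 7.*
3. *Compute the Gram matrix of the functions that span (13), select a basis $\Phi$, and form $\widehat P$ by (14).*
4. *Perform the $k$ steps (20).*

**Theorem 13** *Assume (A) and (S). There is an absolute constant $c_0$ such that Algorithm 12 takes at most $C\log(n/\varepsilon)^{c_0d}$ operations. Any entry of $X$ can then be evaluated within the same bound.*

**Proof:** The proof of Lemma 2 is constructive. To multiply, transpose or flip spanning matrices or vectors of level at most $\sigma$, one expands polynomials, applies (7), and treats $\mathcal O(\sigma)$ indices near the endpoints. Inner products of spanning vectors are also given by (7). A power $\zeta^m$ with $|m|\le C(n+\sigma)$ takes $\mathcal O(\log(n+\sigma))$ operations by repeated squaring.

All levels that occur are at most $C\Lambda^6$. So the one-dimensional multiplication tables cost $C\Lambda^{c_1}$ operations, with an absolute constant $c_1$. Let $m_*$ be the largest number of spanning matrices used. Given the tables, one product of block matrices costs $\mathcal O(m_*^{3d})$ operations.

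Step 1 uses closed formulas for $\mathcal O((p+1)^d)$ monomials and $\mathcal O(\log n)$ resolvents. Steps 2 to 4 need $\mathcal O(\Lambda)$ sums and products, and one Gaussian elimination of bounded size. An entry of $X$ is a sum of $\mathcal O(m_*^d)$ explicitly given terms. ■

## 7 STRUCTURED RIGHT-HAND SIDES

A load vector is assembled as $b=Q^Tb^\circ$ from patch vectors. The patchwise form of $\tilde x:=Xb$ is then $\widehat Xb^\circ$.

**Corollary 14** *Assume (A) and (S), and let $Ax=b$. The vector $\tilde x$ satisfies $\|x-\tilde x\|_E\le\varepsilon\|x\|_E$, and the following holds with an absolute constant $c_0$.*

*(a) If every block of $b^\circ$ is a sum of $m$ arbitrary tensor vectors, then every block of $Q\tilde x$ is a sum of $\mathcal O(m\Lambda^{14(d-1)})$ tensor vectors. These can be computed in $\mathcal O(mn\Lambda^{c_0d})$ operations.*

*(b) If the load on each reference cube is a polynomial of degree $\mathcal O(\Lambda)$, then $\mathcal O(\Lambda^{7(d-1)})$ tensor vectors suffice. A closed formula for $\tilde x$, and from it any entry, can be computed in $\mathcal O(\Lambda^{c_0d})$ operations.*

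**Proof:** The error bound and the rank in (a) follow from Theorem 9. Once the required powers are tabulated, a spanning matrix is applied to a vector in $\mathcal O(n)$ operations. For a kernel this is done by a first order recursion. This gives the cost in (a).

For (b), note that $\int_0^1\xi^k\varphi_x\,\mathrm d\xi$ is a polynomial of degree $k$ in $x$, except at $x=0$ and $x=n$. By (6), the blocks of $\widehat Xb^\circ$ lie in $\mathcal E_\sigma^{\otimes d}$ with $\sigma=\mathcal O(\Lambda^6)$. Now use (5) and the proof of Theorem 13. ■

Part (a) requires no smoothness of the factors, so it covers point sources and rough data. Suppose that the finite element solutions converge at some rate $n^{-s}$, however small $s>0$ is. Then the choice $n\approx\varepsilon^{-1/s}$ turns the rank bounds into bounds for the continuous solution that are polylogarithmic in $1/\varepsilon$. No description of corner, edge or interface singularities is needed.

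## 8 EXAMPLES

### 8.1 Polyhedral Domains and Jumping Coefficients

**Example 15** *Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a conforming triangulation. Consider $-\operatorname{div}(\rho\,a\nabla u)=f$, with Dirichlet conditions on a nonempty union of boundary facets and natural conditions elsewhere. Let $a$ be uniformly positive definite and analytic on each closed simplex. Let $\rho$ be an arbitrary positive constant on each simplex.*

We use the standard subdivision of a simplex into cubes. In barycentric coordinates $\lambda_0,\dots,\lambda_d$, the patch of vertex $i$ is the set where $\lambda_i$ is maximal. The quotients $\lambda_j/\lambda_i$, $j\ne i$, map it onto $[0,1]^d$, analytically and with an analytic inverse. On a common face of two patches both parametrisations use the quantities $\lambda_j/\max_k\lambda_k$. The mesh therefore satisfies the conditions of Section 1.

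Take $\rho_B=\rho|_B$ and $\mu_B=0$. The transformed coefficients satisfy (A). Their pointwise positive definiteness gives (S) with $\alpha$ independent of $\rho$. So all the preceding bounds hold uniformly in $\rho$.

The L-shaped domain, the Fichera corner and checkerboard media have tensor meshes, so ordinary Kronecker products suffice for them. The choice $\rho_B=\mu_B=1$ covers every $H^1$-coercive system of the form (2) with patchwise analytic coefficients. One example is linear elasticity on a Lipschitz polyhedron with a clamped facet.

### 8.2 Dependence on the Dimension

For the Laplacian on a box, the exponent of the logarithm does not depend on $d$. We show that this property is lost for non-separable problems, even when $A$ itself is a sum of only $2d+1$ Kronecker products.

**Example 16** *Let $d=2\ell$, and divide the torus $\mathbb R^d/\mathbb Z^d$ into $3^d$ equal boxes. Take $\rho_B=\mu_B=1$ and the operator*

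$$-\Delta+(\ell+1)-W,\qquad W(\xi):=\sum_{j=1}^\ell\cos2\pi(\xi_j+\xi_{\ell+j}).$$

*It is symmetric and satisfies (A) and (S).*

**Theorem 17** *In Example 16, let $\varepsilon$ be sufficiently small, depending on $d$, and let $n\ge\log(1/\varepsilon)$. If $X$ has Kronecker rank $r$ and $\|I-XA\|_E\le\varepsilon$, then*

$$r\ge c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{d/2}.$$

**Proof:** For $k\in\mathbb Z/3n\mathbb Z$, let $\psi_k$ be the $L^2$-normalised piecewise linear interpolant of $e^{2\pi\mathrm ik\xi}$ on the periodic grid with $3n$ cells. These functions are orthonormal eigenfunctions of the finite element operator for $-\mathrm d^2/\mathrm d\xi^2$, with eigenvalues at most $Ck^2$.

The hat function has a nonnegative Fourier transform. So the Fourier coefficients of $\psi_k$ are nonnegative, and they are supported in $k+3n\mathbb Z$. Consequently the $L^2$ projection of $e^{\pm2\pi\mathrm i\xi}\psi_k$ onto the finite element space is a nonnegative multiple of $\psi_{k\pm1}$. Since $\|\psi_k-e^{2\pi\mathrm ik\xi}\|_{L^2}\le C(k/n)^2$, this multiple is at least $1/2$ when $|k|+1\le cn$.

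Let $G$ be the finite element solution operator of $-\Delta+\ell+1$. Let $W_h$ be multiplication by $W$ followed by the $L^2$ projection. Then $GW_h$ has $L^2$ norm at most $\ell/(\ell+1)$, and the discrete solution for the load $f=1$ is

$$u=\sum_{j\ge0}(GW_h)^jG1.$$

Each application of $W_h$ shifts the frequencies of one pair of variables $\xi_j,\xi_{\ell+j}$ together by $\pm1$, with a nonnegative weight. With $\psi_q:=\psi_{q_1}\otimes\cdots\otimes\psi_{q_\ell}$ we therefore get

$$u=\sum_qu_q\,\psi_q\otimes\psi_q,\qquad u_q\ge0 .$$

This is a singular value decomposition of $u$ with respect to the first $\ell$ and the last $\ell$ variables.

Let $m+1\le cn$ and $q\in\{1,\dots,m\}^\ell$. Keep only the contribution of one shortest sequence of shifts from $0$ to $q$. It has at most $\ell m$ steps, and so

$$u_q\ge(Cm^2)^{-\ell m-1}.$$

Choose $m=\lfloor c'\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c'>0$ small. For small $\varepsilon$ the condition $m+1\le cn$ holds, and $u$ has at least $m^\ell$ singular values larger than $\sqrt\varepsilon$.

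The load vector $b$ is assembled from one tensor vector per box. The function $\tilde u$ with coefficient vector $Xb$ is thus a sum of at most $9^dr$ products of univariate $L^2$ functions. It satisfies $\|u-\tilde u\|_{L^2}\le C\varepsilon<\sqrt\varepsilon$. By the Eckart–Young theorem, $9^dr\ge m^\ell$. ■

For $\log(1/\varepsilon)\le n\le1/\varepsilon$ we have $\Lambda\le2\log(1/\varepsilon)$. For even $d$, the best exponent in Theorem 9 therefore lies between $d/2$ and $14(d-1)$.

## 9 CONCLUSIONS

In fixed dimension, the polylogarithmic Kronecker rank of approximate inverses does not depend on separability. It holds for all uniformly stable multilinear discretisations of second order problems (2) with patchwise analytic coefficients, on uniform refinements of a fixed conforming mesh of cubes. The approximant can be computed in polylogarithmically many exact operations. The independence of the exponent from $d$, on the other hand, does not extend to this class.

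We have not tried to optimise the exponents, and Algorithm 12 is a complexity result rather than a tested method. The sharp exponent and the effect of rounding errors remain open.
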